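# Nonlinearity Estimation from Ordered Observations of Hammerstein Systems with an Integrating or Slow Mode

Claude

*Autonomous unpublished manuscript*

Abstract—**A Hammerstein system with white input is identified from ordered observations, i.e., from input-output pairs sorted by the input and stripped of their time indices. Known algorithms of this kind average the outputs and need a stable linear part. We ask what the sorted pairs reveal when the linear part has one simple pole at or near 1. The input density is bounded from zero and the noise has finite variance. For a pole at 1 and a zero-mean inner signal, we recover a characteristic of integer smoothness $p\ge1$, up to scale and shift, with mean integrated square error at most $n^{-p/(p+1)}$ times a power of $\log n$. For uniform input and Gaussian noise, no algorithm based on ordered observations has a better worst-case exponent. For a Lipschitz characteristic and a stable pole $a\ge1/2$, the error is at most $T^{-1/2}$ up to logarithms, where $T=\min\{n,1/(1-a)\}$. This bound improves as the system slows down. Tuning requires $p$ and the order of magnitude of $T$.**

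## I. Introduction

Greblicki [4] and Greblicki and Pawlak [5] estimate the nonlinearity of a Hammerstein system after sorting the observed pairs by the input; see also [6]. Their algorithms average neighboring outputs and treat the contribution of the dynamics as noise. For a fixed stable system and a characteristic with $p$ derivatives, the rate given in [4] is $n^{-2p/(2p+1)}$.

The simulation in [4, Fig. 4] shows the error growing when the pole $a$ of the linear part approaches 1, as does the variance of the noise produced by the dynamics. With time indices, one would remove this noise by differencing the output. After sorting, this cannot be done. Is the deterioration a defect of averaging, or has sorting destroyed the information?

We show that the information survives, even for an integrator with a zero-mean inner signal. In that case we determine the minimax rate up to logarithmic factors. It is
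$$n^{-2p/(2p+2)},$$
the familiar rate for a regression with two variables. The upper bound needs only a finite noise variance and an input density bounded from zero. The lower bound is proved for Gaussian noise and uniform input. We also treat stable slow poles, for Lipschitz characteristics.

The algorithm rests on a balance law. An integrator crosses each level upward as often as downward, up to one crossing. Hence the values of the characteristic nearly cancel when they are summed over a band of outputs, whereas other functions of the input fluctuate freely. We look for the function whose sums fluctuate least.

Dynamics have been inferred from data without time labels by Huang and Schneider [9], [10] and Zeng *et al.* [14], who fit approximate likelihoods or the distribution of the state. Hansen and Scheinkman [8] derive moment conditions from stationarity. Our law is a pathwise counterpart of such conditions, and a smoothed form of Tanaka's formula [12, Ch. VI]. It is informative even if simultaneous inputs and outputs are independent.

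The closest mechanism we know appears in Gong, Wu, and Xu [3]. They recover a finite-dimensional parameter of a shuffled Gaussian linear regression, with vanishing noise, by matching fluctuations of empirical distributions. Here the unknown is a function, the data are dependent, and the noise does not vanish. We know of no earlier consistent algorithm, and no lower bound, for ordered observations of an integrating Hammerstein system.

## II. Identification Problem

The inputs $U_t$ are i.i.d. on $[-1,1]$, with an unknown density satisfying
$$f(u)\ge\delta>0. \tag{2.1}$$
The norm $\|g\|$ and the product $\langle g,g'\rangle$ of functions are those of $L^2(f)$. For a Borel characteristic $m$, put
$$w=m-Em(U_0),\qquad W_t=w(U_t),\qquad \sigma=\|w\|.$$
For $t\ge1$, the system is
$$S_t=aS_{t-1}+W_t,\qquad Y_t=y_0+S_{t-1}+dW_t+\sum_{k\ge1}\gamma_kW_{t-k}+Z_t. \tag{2.2}$$
The noise $Z_t$ is i.i.d., independent of the input, with zero mean and variance $\sigma_Z^2$. The offset $y_0$ is arbitrary. For some $B$ and $\rho<1$,
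$$\tfrac12\le a\le1,\qquad |m|,\ |d|,\ \sigma_Z\le B,\qquad |\gamma_k|\le B\rho^k. \tag{2.3}$$
We take $S_0=\sum_{k\ge0}a^kW_{-k}$ if $a<1$, and $S_0=0$ if $a=1$.

For $a<1$, this is the stationary system of [4], with one simple pole displayed and its nonzero residue absorbed in $m$. For $a=1$, it is an integrating system with $Em(U_0)=0$. The latter is also the limit of the stationary systems as $a\to1$, apart from a common shift of all outputs.

All parameters may depend on $n$. We write
$$\alpha=1-a,\qquad T=\min\{n,1/\alpha\},\qquad \lambda=\log n.$$
Thus $T=n$ for the integrator.

We observe $(U_{(i)},Y_{[i]})$, $i=1,\dots,n$, the pairs sorted by the input. A function of these data is the same thing as a symmetric function of the original pairs. Since the cascade determines $m$ only up to scale and shift, the error of an estimate is
$$\mathcal E(\hat m)=\min_{\beta_0,\beta_1}\|m-\beta_0-\beta_1\hat m\|^2\le\sigma^2.$$
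By $\Sigma_p$, $p=1,2,\dots$, we denote the class of $m$ such that $|m|\le B$ and $m^{(p-1)}$ is Lipschitz with constant $B$.

To see the difficulty, let $a=1$ and $Eg(U_0)=0$. The average $n^{-1}\sum_tg(U_t)S_{t-1}$ has variance $\sigma^2\|g\|^2(n-1)/2n$. Averaging therefore fails to suppress the dynamics even in a single Fourier coefficient.

## III. Identification Algorithm

Consider first the simplest case, $a=1$ and $Y_t=S_{t-1}$. Then
$$\sum_{t=1}^n e^{i\theta Y_t}\,\frac{e^{i\theta W_t}-1}{i\theta}=\frac{e^{i\theta S_n}-e^{i\theta S_0}}{i\theta}.$$
The left side does not depend on the order of the pairs. For small $\theta$, it is close to $\sum_te^{i\theta Y_t}(W_t+i\theta\sigma^2/2)$. Each frequency thus gives an approximate linear equation for $w$.

Choose an integer $N\ge2$. Let $\mathcal G$ be the space of real functions which are polynomials of degree less than $p$ on each of $N$ equal subintervals of $[-1,1]$. Let $s_n(g)$ be the sample standard deviation of the $g(U_t)$'s. Let $\bar Y$ and $\hat s$ be the sample mean and standard deviation of the outputs, and let $\nu$ be the integer power of 2 with $1\le\nu\hat s<2$. Put
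$$K=\lceil N\lambda^8\rceil,\qquad \omega=20K\nu,\qquad \omega_k=\omega+k\nu\quad(k=1,\dots,K),$$
$$\Omega=\operatorname{diag}(\omega_k),\qquad \mathbf v(y)=K^{-1/2}(e^{i\omega_ky})_{k=1}^K,$$
$$F(g)=\sum_{j=1}^n\mathbf v(Y_{[j]})\,g(U_{(j)}),\qquad \Phi=F(1).$$
With $|\cdot|$ the Euclidean norm, define
$$Q(g)=\min\left|F(g)+i\beta\,\Omega\Phi+\Omega^{-1}\big[z_0\mathbf v(x_0)+z_1\mathbf v(x_1)\big]\right|. \tag{3.1}$$
The minimum is over real $\beta$, complex $z_0,z_1$, and integers $x_0,x_1$ within distance $n$ of $\bar Y$. The estimate is
$$\hat m\in\arg\min\{Q(g):\ g\in\mathcal G,\ s_n(g)=1\}. \tag{3.2}$$
If it is undefined, we set $\hat m=0$. For each pair $(x_0,x_1)$, the minimization is a generalized eigenvalue problem. No system parameter enters the algorithm.

## IV. Ordered Observations in Slow Systems

Positive constants $c,C$ depend only on $\delta,B,\rho,p$, and $n$ is large in terms of them. An inequality holds *with overwhelming probability* (w.o.p.) if, for every $q$, its constants can be chosen so that it fails with probability at most $n^{-q}$ for large $n$. Polynomially many such inequalities, with common constants, hold simultaneously.

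Let $\mathcal F_t$ be generated by $\{U_s;s\le t\}$ and the entire noise sequence. Both
$$P_t=y_0+S_{t-1}\qquad\text{and}\qquad V_t=Y_t-dW_t$$
are $\mathcal F_{t-1}$-measurable. In this section,
$$N^3\lambda^{22}\le T,\qquad \sigma\sqrt T\ge N\lambda^{12}. \tag{4.1}$$
A power of two $\nu$ is *admissible* if $\lambda^{-1}\le\nu\sigma\sqrt T\le2\lambda^2$. There are at most $\lambda$ admissible values. We fix one of them, so that the frequencies are not random. Then
$$N\lambda^7\le\omega\sigma\sqrt T\le CN\lambda^{10},\qquad \omega\le C\lambda^{-2}. \tag{4.2}$$

Let $\mathcal G_0$ be the zero-mean subspace of $\mathcal G$, and $\varphi$ the column of its orthonormal basis functions. By (2.1), $|\varphi(u)|^2\le CN$. Let $\bar w\in\mathcal G_0$ be the projection of $w$ on $\mathcal G$, and $b_N=\|w-\bar w\|$. Finally,
$$\mathbf v_t=\mathbf v(V_t),\qquad H(g)=\sum_{t=1}^n\mathbf v_t\,g(U_t).$$

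The first lemma says that no zero-mean function cancels by accident. We use Freedman's inequality in the form stated in Appendix A.

**Lemma 4.1:** Assume (2.1)–(2.3) and (4.1). Let $\Pi$ be an $\mathcal F_0$-measurable orthogonal projection in $\mathbb C^K$ of rank at most 6. Then, w.o.p., for all $g$ in the complex span of $\mathcal G_0$,
$$0.9\sqrt n\|g\|\le|H(g)|\le1.1\sqrt n\|g\|,\qquad |\Pi H(g)|\le0.1\sqrt n\|g\|.$$
Moreover, $\|g\|/2\le s_n(g)\le2\|g\|$ for all $g\in\mathcal G_0$.

*Proof:* All bounds below hold w.o.p. Write $\varphi_t=\varphi(U_t)$. Freedman's inequality gives
$$\Big\|\sum_t\varphi_t\varphi_t^T-nI\Big\|+\Big|\sum_t\varphi_t\Big|\le C\big(\sqrt{nN\lambda}+N\lambda\big)=o(n), \tag{4.3}$$
which proves the assertion about $s_n$.

The entries of $G=\sum_t\mathbf v_t\mathbf v_t^*$ are $K^{-1}\sum_te^{ij\nu V_t}$, $|j|<K$. For $j\ne0$, the sum has modulus at most $C\lambda^{5/2}n/|j|$. This is trivial for $|j|<\lambda^2$ and follows from Lemma A1 otherwise. Summing along a row, we get
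$$\|G\|\le L:=C\lambda^{7/2}n/K,\qquad NL\le Cn\lambda^{-9/2}.$$

Identify $H$ with the matrix $\sum_t\mathbf v_t\varphi_t^T$. For a unit $\mathcal F_0$-measurable vector $z$, the martingale $z^*H$ has variation at most $pNL$ and increments at most $C\sqrt N$. Hence $|z^*H|=o(\sqrt n)$. Applying this to an orthonormal basis of the range of $\Pi$ bounds $\Pi H$.

We next use the dyadic argument of Rademacher and Menshov. For $0\le j\le\lceil\log_2n\rceil$, cut $\{1,\dots,n\}$ into consecutive blocks $J$ of length $2^j$, the last possibly shorter. Put $H_J=\sum_{t\in J}\mathbf v_t\varphi_t^T$. Stacked vertically, the matrices $H_J$ of one level form a martingale with increments at most $C\sqrt N$ and variation at most $\max\{n,pNL\}=n$. Therefore, at every level,
$$\Big\|\sum_JH_J^*H_J\Big\|\le Cn\lambda.$$
In the same way, $H_{<t}=\sum_{s<t}\mathbf v_s\varphi_s^T$ has norm at most $C\sqrt{n\lambda}$ for all $t$.

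Put $h_t=H_{<t}^*\mathbf v_t$. The matrix $H_{<t}$ is a sum of $H_J$'s, at most one from each level. By the Cauchy–Schwarz inequality,
$$\sum_th_th_t^*\preceq C\lambda\sum_j\sum_JH_J^*GH_J\preceq CLn\lambda^3I.$$

Now
$$H^*H=\sum_t\varphi_t\varphi_t^T+M+M^*,\qquad M=\sum_th_t\varphi_t^T.$$
The martingale $M$ has variation at most $CNLn\lambda^3\le Cn^2\lambda^{-3/2}$. Replacing the predictable vector $h_t$ by zero when $|h_t|>C\sqrt{n\lambda}$ changes nothing w.o.p., and bounds the increments by $C\sqrt{nN\lambda}$. Thus
$$\|M\|\le C\big(n\lambda^{-1/4}+\sqrt{nN}\,\lambda^{3/2}\big)=o(n).$$
Together with (4.3), this gives $\|H^*H-nI\|=o(n)$. ■

The second lemma is the balance law. Let $x_0^*,x_1^*$ be the integers nearest to $P_1,P_{n+1}$. Define a linear map $R$ on $\mathcal G_0$ and a vector $R_0$ by
$$F(g)=H(g)+id\langle g,w\rangle\Omega\Phi+R(g), \tag{4.4}$$
$$\tfrac12\sigma^2\Omega\Phi=iH(\bar w)+\Omega^{-1}\big[\mathbf v(x_0^*)-\mathbf v(x_1^*)\big]+R_0. \tag{4.5}$$
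Put $\varrho=|R_0|+|R(\bar w)|$.

**Lemma 4.2:** Assume (2.1)–(2.3) and (4.1). Then, w.o.p., $|R(g)|\le0.1\sqrt n\|g\|$ for all $g\in\mathcal G_0$. Moreover,
$$\frac{E\varrho^2}n\le C\Big(b_N^2+\frac{N^2\lambda^{23}}T+\frac{\alpha T}{N^2\lambda^{12}}\Big). \tag{4.6}$$

*Proof:* Fix $k$ and write $\theta=\omega_k$. Let $c_k(g)=E[e^{i\theta dW_0}g(U_0)]/Ee^{i\theta dW_0}$. As $W_0$ is bounded, Taylor's formula gives
$$|c_k(g)|\le C\omega\sigma\|g\|,\qquad |c_k(g)-i\theta d\langle g,w\rangle|\le C\omega^2\sigma\|g\|.$$
The $k$th coordinate of $R(g)$ equals
$$K^{-1/2}\sum_te^{i\theta V_t}\Big\{e^{i\theta dW_t}\big[g(U_t)-c_k(g)\big]-g(U_t)\Big\}+\big[c_k(g)-i\theta d\langle g,w\rangle\big]\Phi_k.$$
The expression in braces has zero mean and modulus at most $C\omega(|W_tg(U_t)|+\sigma\|g\|)$. The first term is therefore a matrix martingale applied to $g$, with increments of norm at most $C\omega\sqrt N(|W_t|+\sigma)$. By Freedman's inequality, (4.1), and (4.2), its norm is w.o.p. at most
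$$C\omega\sqrt N\big(\sigma\sqrt{n\lambda}+\lambda\big)\le C\sqrt{n/\lambda}.$$
By Lemma A1, the vector of second terms has norm at most $C\omega\lambda^{3/2}\sqrt n\|g\|\le C\sqrt{n/\lambda}\,\|g\|$. This proves the first assertion. For $g=\bar w$, the braces have second moment at most $C\omega^2\sigma^2$. Hence $E|R(\bar w)|^2\le Cn\omega^2\sigma^2\lambda^3$.

To treat $R_0$, put $\chi=Ee^{i\theta W_0}$ and telescope:
$$\begin{aligned}e^{i\theta P_{n+1}}-e^{i\theta P_1}={}&\sum_t\big[e^{i\theta P_{t+1}}-e^{i\theta(P_t+W_t)}\big]+\sum_te^{i\theta P_t}\big[e^{i\theta W_t}-\chi-i\theta W_t\big]\\&+i\theta\sum_te^{i\theta P_t}W_t+(\chi-1)\sum_te^{i\theta P_t}.\end{aligned}$$
Divide by $\theta$. The following changes produce the $k$th coordinate of (4.5), multiplied by $\sqrt K$. We list the root mean square cost of each.

1. Omit the first sum. Since $P_{t+1}-P_t-W_t=-\alpha S_{t-1}$ has second moment at most $\alpha\sigma^2$, Lemma A1 bounds the cost by $C\lambda\sqrt{n\alpha}/\omega+1$.
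2. Omit the second sum. It is a martingale, and the cost is $C\omega\sigma\sqrt n$.
3. Replace $\sum_te^{i\theta P_t}W_t$ by $\sum_te^{i\theta V_t}\bar w(U_t)$. The difference is a martingale and $E(V_t-P_t)^2\le C$. The cost is $C(\omega\sigma+b_N)\sqrt n$.
4. Replace $\chi-1$ by $-\theta^2\sigma^2/2$. They differ by at most $C\theta^3\sigma^2$, so Lemma A1 bounds the cost by $C\omega\sigma\lambda^{3/2}\sqrt n$.
5. Replace $P_t$ by $Y_t$ in the last sum. By Lemma A1, the cost is $C\omega\sigma\lambda\sqrt n$.
6. Round $P_1$ and $P_{n+1}$. The cost is at most 1.

Averaging over $k$, we get $E|R_0|^2\le Cn(b_N^2+\omega^2\sigma^2\lambda^3+\alpha\lambda^2/\omega^2)$. Now (4.2) yields (4.6). ■

## V. Convergence of the Algorithm

**Theorem 5.1:** Assume (2.1)–(2.3). Let $N\ge2$ and $N^3\log^{22}n\le T$. Then estimate (3.2) satisfies
$$E\,\mathcal E(\hat m)\le C\left[b_N^2\log n+\frac{N^2\log^{24}n}{T}+\frac{(1-a)T}{N^2}\right].$$

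*Proof:* Since $\mathcal E\le\sigma^2$, we may assume (4.1). We may also assume $\bar w\ne0$, as otherwise $\mathcal E\le b_N^2$.

We work on the event on which the conclusion of Lemma A2 holds, together with the w.o.p. assertions of Lemmas 4.1 and 4.2 for every admissible $\nu$. In Lemma 4.1, we include the projections on all spaces
$$\operatorname{span}\{\Omega^{-1}\mathbf v(x_0),\ \Omega^{-1}\mathbf v(x_1),\ \Omega^{-j}\mathbf v(x_2),\ \Omega^{-j}\mathbf v(x_3);\ j=1,2\}, \tag{5.1}$$
where $x_0,\dots,x_3$ are integers within $2n$ of $P_1$. The complement of this event has probability at most $C/(\sigma^2T)$. It contributes at most $C/T$ to the mean error.

Write $g=\beta_0+g_0$ with $g_0\in\mathcal G_0$. For a real $\beta$, put
$$u_1=\frac{2\beta_0}{\sigma^2\omega},\qquad u_2=\frac{2(\beta+d\langle g_0,w\rangle)}{\sigma^2},\qquad D=u_1\omega\Omega^{-1}+iu_2I.$$
By (4.4) and (4.5),
$$F(g)+i\beta\Omega\Phi=H(g_0)+iDH(\bar w)+DR_0+R(g_0)+D\Omega^{-1}\big[\mathbf v(x_0^*)-\mathbf v(x_1^*)\big]. \tag{5.2}$$

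Take first $g=\bar w$ and choose $\beta$ so that $u_2=1$. The two $H$-terms cancel, and the last term can be removed in (3.1). Hence $Q(\bar w)\le\varrho$, and by homogeneity
$$Q(\hat m)\le2\varrho/\|\bar w\|. \tag{5.3}$$

Now take $g=\hat m$, with the minimizing parameters in (3.1). Write $g_0=\kappa\bar w+\Delta$, where $\Delta\perp\bar w$. Since $1/2\le\|g_0\|\le2$, we have $|\kappa|\le2/\|\bar w\|$. The function $\vartheta=g_0+(iu_1-u_2)\bar w$ satisfies
$$\|\vartheta\|^2=\|\Delta\|^2+\big[(\kappa-u_2)^2+u_1^2\big]\|\bar w\|^2,\qquad \|D\|\le|\kappa|+\|\vartheta\|/\|\bar w\|.$$

The first two terms on the right of (5.2) add up to
$$H(\vartheta)+iu_1(\omega\Omega^{-1}-I)H(\bar w),$$
where $\|\omega\Omega^{-1}-I\|\le1/20$. The last term of (5.2) and the last term in (3.1) lie in one of the spaces (5.1). Projecting on its orthogonal complement and using both lemmas, we obtain
$$Q(\hat m)\ge(0.8-0.1-0.1)\sqrt n\|\vartheta\|-|\kappa|\varrho-\|\vartheta\|\varrho/\|\bar w\|.$$
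The two deductions of $0.1$ account for $\omega\Omega^{-1}-I$ and for $R(\Delta)$.

If $\varrho\le0.1\sqrt n\|\bar w\|$, this and (5.3) give
$$\|\Delta\|\le\|\vartheta\|\le\frac{8\varrho}{\sqrt n\|\bar w\|}.$$
The distance from $\bar w$ to the line spanned by $g_0$ is then $\|\bar w\|\|\Delta\|/\|g_0\|\le16\varrho/\sqrt n$. In the opposite case, the distance is at most $\|\bar w\|\le10\varrho/\sqrt n$. In both cases,
$$\mathcal E(\hat m)\le b_N^2+256\varrho^2/n.$$
It remains to bound $\varrho^2$ by its sum over the admissible $\nu$ and to apply (4.6). ■

The theorem allows jumps. If $m$ is Lipschitz on each of finitely many intervals covering $[-1,1]$, and $f$ is bounded, then $b_N^2=O(1/N)$. For $a=1$ and $N=\lfloor(n/\lambda^{22})^{1/3}\rfloor$, the error is $O(n^{-1/3}\log^{10}n)$.

## VI. Convergence Rate

**Theorem 6.1:** Assume (2.1)–(2.3), and let $m\in\Sigma_p$. Let either $p=1$ or $1-a\le n^{-2}$. For $N=2+\lfloor(T/\lambda^{24})^{1/(2p+2)}\rfloor$,
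$$E\,\mathcal E(\hat m)\le C\,T^{-p/(p+1)}\log^{25}n.$$

*Proof:* For $T\le\lambda^{24}$, the bound is trivial. Otherwise Theorem 5.1 applies, with $b_N\le CN^{-p}$. Its last term is at most $N^{-2}$ in general, and at most $1/n$ if $1-a\le n^{-2}$. ■

Misjudging $T$ by a constant factor changes only $C$. The next theorem shows that the exponent cannot be improved for very slow systems or for systems with a delay.

**Theorem 6.2:** Assume (2.2) and (2.3). Let the input be uniform and the noise Gaussian with a fixed $\sigma_Z>0$. Let $T\ge n^\eta$, where either $\eta>(2p+2)/(2p+3)$, or $\eta>0$ and $d=0$. Then, for large $n$, every estimate $\tilde m$ calculated from the ordered observations satisfies
$$\sup_{m\in\Sigma_p}E\,\mathcal E(\tilde m)\ge c\,(T\log^8n)^{-p/(p+1)}.$$
The estimate may use full knowledge of the linear part and of the noise distribution.

*Proof:* Here and in Appendix B, constants may also depend on $\sigma_Z$ and $\eta$.

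*Hypotheses.* Let $\psi\ne0$ be smooth, supported in $(0,1)$, odd about $1/2$, and bounded by 1. Put
$$N=\lceil(\lambda^4\sqrt T)^{1/(p+1)}\rceil,\qquad \epsilon=c_0N^{-p},\qquad l=\lambda\epsilon\sqrt T\asymp N/\lambda^3.$$
For $\tau$ uniform on $\{-1,1\}^N$, let
$$m_\tau(u)=\epsilon\sum_{j=1}^N\tau_j\psi\big(N(u+1)/2-j+1\big).$$
For small $c_0$, all $m_\tau$ belong to $\Sigma_p$. They have zero mean, and $\sigma^2=\epsilon^2\int\psi^2$.

For a fixed zero-mean $g$ of unit norm, $\langle m_\tau,g\rangle=\sum_j\tau_jc_j$, where $\sum_jc_j^2\le\sigma^2/N$. By Hoeffding's inequality,
$$\text{a fixed function has error below }\sigma^2/2\text{ for at most a fraction }2e^{-N/4}\text{ of the }\tau\text{'s.} \tag{6.1}$$

The law of the past $\{W_t;t\le0\}$ does not depend on $\tau$. We disclose this past to the estimate and measure all positions from $P_1$, so that $P_1=0$.

*Discretization.* Let $\phi_1,\phi_2$ be the centered normal densities with variances $\sigma_Z^2/2$ and $\sigma_Z^2$. Put $X_t=V_t-Z_t$, which is a function of earlier inputs. Given the inputs, draw independent $J_t\in\lambda^{-1}\mathbb Z$ with $\Pr\{J_t=j\}$ proportional to $\phi_1(j-X_t)$.

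The product $\phi_1(z-x)\phi_1(y-z)$ equals $\phi_2(y-x)$ times a normal density in $z$ with variance $\sigma_Z^2/4$. Poisson summation therefore gives
$$E[\phi_1(y-J_t)\mid\text{inputs}]=\phi_2(y-X_t)(1+\zeta_t(y)),\qquad |\zeta_t|+|\zeta_t'|\le e^{-c\lambda^2}. \tag{6.2}$$
This device is familiar from lattice Gaussian sampling [11]. At a cost of $o(1)$ in total variation, we may assume that
$$Y_t=J_t+dW_t+Z_t',$$
with independent $Z_t'$ of density $\phi_1$.

Let $\mathbf n$ be the vector of counts of the $J_t$'s. It determines $\Lambda(y)=\sum_t\phi_1(y-J_t)$. Call $\mathbf n$ *regular* if all $|J_t|\le l$ and
$$d^2\epsilon^2\int_{-3l}^{3l}\frac{\Lambda'(y)^2}{\Lambda(y)+1}\,dy\le\frac N{\sqrt\lambda}. \tag{6.3}$$
By Lemma B1, with probability $1-o(1)$ the counts are regular and all $|Y_t|\le2l$. Let $A_\tau$ be the event that all $|Y_t|\le2l$ and the error relative to $m_\tau$ is below $\sigma^2/2$. This event is symmetric in the pairs.

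*Comparison with independent data.* Fix the past and a regular $\mathbf n$. As in the array construction of Markov chains [1], attach to each lattice point an independent stack of i.i.d. pairs $(U,Z')$. At time $t$, draw $J_t$ and take the next unused pair from its stack. This generates the process with the right law.

If the counts equal $\mathbf n$, the pairs used are the top $n_j$ pairs of each stack $j$. Hence $\Pr_\tau\{A_\tau,\text{ counts}=\mathbf n\}$ is at most the probability of $A_\tau$ when the counts are prescribed and the pairs are independent.

The interval $[-l,l]$ contains $M\le2l\lambda+1$ lattice points. An i.i.d. sample from the distribution $\mathbf n/n$ has counts $\mathbf n$ with probability at least $(n+1)^{-M}$ [2, Theorem 11.1.4]. Therefore
$$\Pr\nolimits_\tau\{A_\tau,\text{ counts}=\mathbf n\}\le(n+1)^M\,\mathbb Q_\tau(A_\tau), \tag{6.4}$$
where under $\mathbb Q_\tau$ the pairs $(U,Y)$ are i.i.d. with density $f(u)\Lambda(y-dm_\tau(u))/n$.

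*The independent problem.* Put $\tilde\Lambda=\Lambda+1$. Let $\mathbb Q$ be the $n$-fold product of the finite measure with density $f(u)\tilde\Lambda(y)/n$ on $|y|\le2l$. Its mass is at most $e^{4l}$.

By (B.1), $\log\tilde\Lambda$ is Lipschitz with constant $C\sqrt\lambda$. Hence, for $|x|\le|d|\epsilon$,
$$\begin{aligned}\int_{-2l}^{2l}\frac{\tilde\Lambda(y-x)^2}{\tilde\Lambda(y)}dy&=\int_{-2l}^{2l}\Big[2\tilde\Lambda(y-x)-\tilde\Lambda(y)+\frac{(\Lambda(y-x)-\Lambda(y))^2}{\tilde\Lambda(y)}\Big]dy\\&\le n+4l+1+Cx^2\int_{-3l}^{3l}\frac{\Lambda'^2}{\tilde\Lambda}\,dy=n+o(N).\end{aligned}$$
The Cauchy–Schwarz inequality now gives $\mathbb Q_\tau(A_\tau)^2\le e^{o(N)}\mathbb Q(A_\tau)$. Since $\mathbb Q$ does not depend on $\tau$, (6.1) and Jensen's inequality bound the average of $\mathbb Q_\tau(A_\tau)$ over $\tau$ by $e^{-N/8+o(N)}$.

There are at most $(n+1)^M$ regular count vectors, and $M\log(n+1)\le CN/\lambda$. Summing (6.4) over them, we find that the average probability of $A_\tau$ tends to zero. The mean error thus exceeds $\sigma^2/4\ge c(T\lambda^8)^{-p/(p+1)}$ for some $\tau$. ■

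For $a=1$ we have $T=n$, and the two theorems combine as follows.

**Corollary 6.1:** Assume (2.2) and (2.3) with $a=1$, uniform input, and Gaussian noise of fixed positive variance. Then, for every $p\ge1$ and large $n$,
$$c\,n^{-p/(p+1)}\log^{-8}n\le\inf_{\tilde m}\sup_{m\in\Sigma_p}E\,\mathcal E(\tilde m)\le C\,n^{-p/(p+1)}\log^{25}n,$$
where the infimum is over all estimates calculated from ordered observations.

To compare this rate with those obtained by averaging, we record a standard least squares bound.

**Lemma 6.1:** Assume (2.1) and (2.3), and let $|d|\ge1/B$ and $N\le\sqrt n$. Let $\tilde Y_t=\text{const}+dW_t+\xi_t$, where $\xi_t$ is $\mathcal F_{t-1}$-measurable and $E\xi_t^2\le v$ with $v\ge1$. Then the least squares fit of $\tilde Y_t$ on $U_t$ in $\mathcal G$ has mean error at most $C(b_N^2+Nv\lambda/n)$.

*Proof:* Put $r_t=\xi_t+d(w-\bar w)(U_t)$, and let bars over $r$ and $\varphi$ denote sample means. Bound (4.3) needs only $N\le\sqrt n$. By it, w.o.p., the zero-mean part of the fit differs from $d\bar w$ by at most
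$$2\Big|n^{-1}\sum_t\varphi_tr_t\Big|+2|\bar\varphi||\bar r|,$$
and $|\bar\varphi|^2\le CN\lambda/n$. The terms $\varphi_tr_t$ are martingale differences with second moments at most $CNv$, and $E\bar r^2\le Cv$. ■

If $a=1$, $|d|\ge1/B$, and the time indices are kept, the lemma applies to $Y_t-Y_{t-1}$ with $v\le C$. It gives the rate $n^{-2p/(2p+1)}\log n$. In the setting of Corollary 6.1, sorting therefore costs a power of $n$.

## VII. Example

Consider the system simulated in [4],
$$X_{t+1}=aX_t+m(U_t),\qquad Y_t=0.5X_t+m(U_t)+Z_t.$$
It has the form (2.2) with the characteristic $m/2$, $d=2$, and $\gamma_k=0$. The following result applies to it, and to all systems with a direct gain bounded from zero.

**Corollary 7.1:** Assume (2.1)–(2.3), $|d|\ge1/B$, and $m\in\Sigma_1$. Let $T$ be known within a constant factor. Then there is an estimate based on ordered observations whose mean error is at most $Cn^{-2/7}\log^{25}n$, uniformly in $a\in[1/2,1]$.

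*Proof:* For $T\le n^{4/7}$, apply Lemma 6.1 to $Y_t$, with $v=CT$ and $N\asymp(n/T)^{1/3}$. The fit is symmetric in the pairs, and its error is at most $C(T/n)^{2/3}\lambda$. For $T>n^{4/7}$, apply Theorem 6.1. ■

Up to logarithms, the bounds for this example with a Lipschitz characteristic are as follows. The last column refers to uniform input and Gaussian noise.

| Time constant | Method | Error bound | Matching lower bound proved here |
|---|---|---|---|
| $T\le n^{4/7}$ | averaging | $(T/n)^{2/3}$ | no |
| $n^{4/7}\le T\le n^{4/5}$ | balance law | $T^{-1/2}$ | no |
| $T\ge n^\eta$, $\eta>4/5$ | balance law | $T^{-1/2}$ | yes |

In the last range, the minimax error has a better exponent the closer the pole is to 1.

## VIII. Final Remarks

A slow mode obstructs averaging, but it also imposes a balance law which sorting leaves intact. For an integrator, this law gives the minimax exponent. As in [4], the rate requires no smoothness of the input density.

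The results are asymptotic. The logarithmic factors are large, and we make no claim about moderate sample sizes. The lower bound is a worst-case statement, proved on characteristics of small amplitude. For stable poles with $1-a>n^{-2}$, we have attained the rate $T^{-p/(p+1)}$ only for $p=1$. We have not shown that the uniform exponent $2/7$ is optimal.

## Appendix A. Exponential Sums

We use Freedman's inequality for matrices [13, Corollary 1.3]. Let $D_t$ be $d_1\times d_2$ martingale differences with $\|D_t\|\le R$. Their *variation* is
$$\mathcal V=\max\Big\{\Big\|\sum_tE[D_tD_t^*|\mathcal F_{t-1}]\Big\|,\ \Big\|\sum_tE[D_t^*D_t|\mathcal F_{t-1}]\Big\|\Big\}.$$
Then
$$\Pr\Big\{\max_t\Big\|\sum_{s\le t}D_s\Big\|\ge x,\ \mathcal V\le v\Big\}\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
Thus, for dimensions polynomial in $n$, w.o.p. either $\mathcal V>v$ or all partial sums have norm at most $C(\sqrt{v\lambda}+R\lambda)$.

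For a random variable, $\|\cdot\|_2$ denotes the root mean square.

**Lemma A1:** Assume (2.2) and (2.3). Let each of $X_t,X_t'$ be one of the processes $Y_t$, $V_t$, $P_t$, $P_t+W_t$, $P_{t+1}$. Let $\lambda/(\sigma\sqrt T)\le\theta\le1/(4B)$. Then, both w.o.p. and in root mean square,
$$\Big|\sum_{t=1}^ne^{i\theta X_t}\Big|\le\frac{C\lambda^{3/2}\sqrt n}{\theta\sigma}.$$
Moreover,
$$\Big\|\sum_{t=1}^n(e^{i\theta X_t}-e^{i\theta X_t'})\Big\|_2\le\frac{C\lambda\sqrt n}\sigma\max_t\|X_t-X_t'\|_2+n^{-5}.$$

*Proof:* For $|x|\le1/(2B)$,
$$|Ee^{ixW_0}|^2=E\cos x(W_0-W_1)\le1-2x^2\sigma^2/3.$$
Put $r=\lceil\lambda^2/(\theta\sigma)^2\rceil$, so that $\lambda^2\le r\le T+1$. For $t>2r$ and $r<k\le2r$, the coefficient of $W_{t-k}$ in $X_t$ lies in $[1/100,2]$. This is because $a^{2T+2}\ge1/64$ and $|\gamma_k|\le B\rho^{\lambda^2}$. By independence,
$$\big|E[e^{i\theta X_t}|\mathcal F_{t-2r-1}]\big|\le e^{-cr\theta^2\sigma^2}\le e^{-c\lambda^2}.$$

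Subtract these conditional means and split the indices $t>2r$ into residue classes modulo $2r+1$. Each class gives a martingale with at most $n/r$ terms. Treat the first $2r$ terms by the triangle inequality.

Freedman's inequality bounds the first sum by $C\sqrt{rn\lambda}$ w.o.p. As the sum never exceeds $n$, the bound also holds in root mean square. Orthogonality of martingale differences bounds the second sum by $C\sqrt{rn}\,\theta\max_t\|X_t-X_t'\|_2+n^{-5}$. ■

**Lemma A2:** Assume (2.2), (2.3), and (4.1). Outside an event of probability $C/(\sigma^2T)$, the value $\nu$ chosen by the algorithm is admissible, and $P_1,P_{n+1}$ lie within $n/2$ of $\bar Y$.

*Proof:* For $\theta=\lambda^2/(\sigma\sqrt T)$, Lemma A1 gives, w.o.p.,
$$1-\theta^2\hat s^2/2\le\Big|n^{-1}\sum_te^{i\theta Y_t}\Big|\le1/2.$$
Hence $\hat s\ge\sigma\sqrt T/\lambda^2$.

Next, $S_t-S_0$ is a combination of the $W_s$'s with coefficients bounded by 1 and with variance at most $2\sigma^2T$. By Bernstein's inequality, w.o.p.,
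$$\max_{t\le n}|S_t-S_0|\le C\sigma\sqrt{T\lambda}. \tag{A.1}$$
By Markov's inequality, $n^{-1}\sum_tZ_t^2\le\sigma^2T$ outside an event of probability $B^2/(\sigma^2T)$. Then $n^{-1}\sum_t(Y_t-P_1)^2\le\lambda^2\sigma^2T$. This bounds both $\hat s$ and $|\bar Y-P_1|$ by $\lambda\sigma\sqrt T$, and the lemma follows. ■

## Appendix B. Smoothness of the Occupation Density

For $\phi=\phi_1$ or $\phi_2$, $k\le2$, and $|x|\le\lambda^{-1/2}$,
$$|\phi^{(k)}(z+x)|\le C\lambda^{k/2}\big(\phi(z)+1/n\big),\qquad \phi'(z)^2\le C\phi(z). \tag{B.1}$$
The first bound follows by treating $|z|\le C\sqrt\lambda$ and its complement separately.

**Lemma B1:** In the setting of the proof of Theorem 6.2, with probability $1-o(1)$ uniformly in $\tau$, the counts are regular and all $|Y_t|\le2l$.

*Proof:* Since $|W_t|\le\epsilon\le C\sigma$, Hoeffding's inequality gives (A.1), and also $\alpha\max_t|S_t|\le\epsilon\lambda\sqrt\alpha$, w.o.p. Moreover, $|X_t-P_t|\le C\epsilon$, the variables $J_t-X_t$ and $Z_t'$ have Gaussian tails, and $l$ grows at least as a power of $n$. Hence all $|J_t|\le l$ and all $|Y_t|\le2l$, w.o.p.

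It remains to prove (6.3) for $d\ne0$. Fix $y$, and put
$$\Gamma=\lambda+\sum_t\phi_2(y-P_t),\qquad \Gamma'=\sum_t\phi_2'(y-P_t).$$
Given the inputs, $\Lambda(y)$ and $\Lambda'(y)$ are sums of independent bounded terms with total variance at most $C\Gamma$. Bernstein's inequality, (6.2), and (B.1) give, w.o.p.,
$$\Gamma\le C\lambda(\Lambda(y)+1),\qquad |\Lambda'(y)-\Gamma'|\le C\big(\sqrt{\lambda\Gamma}+\epsilon\lambda\Gamma\big). \tag{B.2}$$

Telescope the bounded function $x\mapsto\int_{-\infty}^x\phi_2(y-z)dz$ along $P_{t+1}=P_t+W_t-\alpha S_{t-1}$. Taylor's formula and (B.1) yield
$$\frac{\sigma^2}2\Gamma'=\sum_t\Big[\phi_2(y-P_t)W_t-\tfrac12\phi_2'(y-P_t)(W_t^2-\sigma^2)\Big]+O\big(1+\lambda\Gamma(\epsilon^3+\epsilon\sqrt\alpha)\big).$$
The sum is a martingale with increments at most $C\epsilon$ and variation at most $C\epsilon^2\Gamma$. Freedman's inequality, applied in each dyadic range of $\Gamma$, bounds it by $C\epsilon\sqrt{\lambda\Gamma}$. Thus, w.o.p.,
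$$|\Gamma'|\le C\Big[\epsilon^{-2}+\epsilon^{-1}\sqrt{\lambda\Gamma}+\lambda\Gamma\big(\epsilon+\sqrt\alpha/\epsilon\big)\Big].$$
The term $\epsilon^{-2}$ can be dropped. If $\Gamma\ge\epsilon^{-2}$, the next term dominates it. Otherwise (B.1) gives directly $|\Gamma'|\le C\sqrt\lambda\,\Gamma\le C\epsilon^{-1}\sqrt{\lambda\Gamma}$.

Combining this with (B.2), we get, w.o.p.,
$$\frac{\epsilon^2\Lambda'(y)^2}{\Lambda(y)+1}\le C\lambda^2+C\lambda^3\Gamma(\epsilon^4+\alpha).$$
The left side never exceeds $Cn^2$, so the exceptional event is negligible in expectation. Also $\int_{-3l}^{3l}\Gamma\,dy\le2n$. Finally, $\alpha\le1/T$ and $\epsilon^4T\le CN^{2-2p}\le C$. Therefore
$$E\int_{-3l}^{3l}\frac{\epsilon^2\Lambda'^2}{\Lambda+1}\,dy\le C\lambda^2l+C\lambda^3\frac nT\le\frac{CN}\lambda,$$
where the last step uses $\eta>(2p+2)/(2p+3)$. Markov's inequality gives (6.3). ■

## References

[1] P. Billingsley, "Statistical methods in Markov chains," *Annals of Mathematical Statistics*, vol. 32, pp. 12–40, 1961.

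[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken: Wiley, 2006.

[3] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

[4] W. Greblicki, "Nonlinearity estimation in Hammerstein systems based on ordered observations," *IEEE Transactions on Signal Processing*, vol. 44, pp. 1224–1233, 1996.

[5] W. Greblicki and M. Pawlak, "Dynamic system identification with order statistics," *IEEE Transactions on Information Theory*, vol. 40, pp. 1474–1489, 1994.

[6] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[7] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024. (Related comparisons of shuffled and i.i.d. data, for independent components.)

[8] L. P. Hansen and J. A. Scheinkman, "Back to the future: Generating moment implications for continuous-time Markov processes," *Econometrica*, vol. 63, pp. 767–804, 1995.

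[9] T.-K. Huang and J. Schneider, "Learning linear dynamical systems without sequence information," in *Proceedings of the International Conference on Machine Learning*, pp. 425–432, 2009.

[10] T.-K. Huang and J. Schneider, "Learning auto-regressive models from sequence and non-sequence data," in *Advances in Neural Information Processing Systems 24*, 2011.

[11] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," in *Advances in Cryptology – CRYPTO 2010*, pp. 80–97, 2010.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer, 1999.

[13] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electronic Communications in Probability*, vol. 16, pp. 262–270, 2011.

[14] Z. Zeng, P. Hu, C. Bao, Y. Zhu, and Z. Shi, "Reconstruction of dynamical systems from data without time labels," arXiv:2312.04038, 2023.
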